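\documentclass{article}

\usepackage[left=1in, right=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gr}{\operatorname{Gr}}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{asmpT}{Assumption~T}
\newtheorem*{asmpHT}{Assumption~HT}
\newtheorem*{asmpS}{Assumption~S}
\newtheorem*{infComp}{Compactness Conditions}
\newtheorem*{selthm}{Selection Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\textbf{A Short Proof of the Reduction of Transient MDPs to Discounted MDPs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper gives a short proof of the theorem of Feinberg and Huang
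  that reduces transient total-cost Markov decision processes (MDPs)
  to discounted ones. For a countable state space, the optimality
  equation is read off from one linear identity, without value
  iteration, policy iteration, a fixed point theorem, or any result on
  discounted MDPs. The function that defines the reduction comes from
  a special case of this equation. The corresponding theorems for
  average costs and for Borel state spaces are also derived. The
  latter use a measurable selection theorem.
\end{abstract}

\section{Introduction}

The subject of this paper is the reduction of undiscounted Markov
decision processes (MDPs) to discounted ones, in the form established
by Feinberg and Huang~\cite{fh}. Their main result,
\cite[Theorem~6]{fh}, concerns \textit{transient} MDPs, whose
transition rates may sum to more than one and whose costs are bounded
in absolute value by a multiple of a weight function $V$. It
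characterizes the value function and the optimal policies by the
optimality equation, asserts that a stationary optimal policy exists,
and identifies the optimal actions with those of a discounted MDP.
Finite transient models were introduced by Veinott~\cite{veinott}, who
credits Hoffman with the underlying change of variables.
Pliska~\cite{pliska} treated Borel models with $V\equiv1$, and weighted
norms appear in Hern\'andez-Lerma and
Lasserre~\cite[Section~9.6]{hll}.

The difficulty is that transience is assumed for one stationary policy
at a time, whereas the reduction needs a single function $\mu$ that
satisfies a Lyapunov inequality for all actions at once. In \cite{fh},
this function is constructed by value iteration, and the iterates are
bounded by two nested inductions. The transformed MDP is then shown to
inherit the continuity assumptions, and the theorem is deduced from
the discounted theory of Feinberg et al.~\cite{fkz} and the
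contraction mapping principle. The sequel~\cite{fh2} relies on the
same construction of $\mu$.

Abstract dynamic programming offers other routes to optimality
equations. Bertsekas~\cite{bertsekas} studies the infimum of the costs
over a class of well-behaved stationary policies and obtains its
optimality equation, for instance, by passing to the limit in policy
iteration. The theorems of Sargent and
Stachurski~\cite[Theorem~5.5]{ss} and Peng et
al.~\cite[Theorem~3.3]{psy} use monotone value iteration. In cost
form, they assume a common subsolution of all the policy equations,
and for the cost $-V$ this is the Lyapunov inequality itself.
Similarly, the spectral radius assumption of Peng et al.~\cite{psyeh}
is equivalent for MDPs to a Lyapunov inequality; see
\cite[Lemma~3.6]{psyeh}.

The proof given here does not construct a solution of the optimality
equation. It checks directly that the infimum $v$ of the costs
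$v^\phi$ of stationary policies is one. Monotonicity of the optimality
operator $T$ gives $Tv\le v$. If $\phi$ attains the minimum in $Tv$,
and $Q_\phi$ is its matrix of transition rates, then
\[
  0\;\le\;v^\phi-v\;=\;\sum_{n=0}^\infty Q_\phi^n(Tv-v)\;\le\;Tv-v\;\le\;0 .
\]
Thus $v=Tv$ and $\phi$ is optimal. For the cost $-V$, the same line
produces $\mu$. The reduction is then only a change of variables, and
no optimality theorem for the transformed MDP is needed.

The ingredients are classical. The equality above is the comparison
identity behind policy improvement; see Howard~\cite{howard} and
Veinott~\cite{veinott}. Proving $Tv\le v$ first and then testing a
minimizing policy is a familiar device for nonnegative costs, see
Strauch~\cite{strauch} and Sennott~\cite[Chapter~4]{sennott}, and it
resembles the proof of the Knaster--Tarski theorem. The contribution
of this paper is to observe that, under transience, the device works
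for costs of either sign and for the infimum over stationary policies
alone. It therefore replaces both the construction of $\mu$ and the
appeal to discounted MDPs. The theorems and the transformations are
those of \cite{fh}.

Section~\ref{sec:model} describes the model and proves the optimality
equation. Sections~\ref{sec:hv} and~\ref{sec:results} complete the
proof of the main theorem. The remaining sections are not needed for
that proof: Section~\ref{sec:borel} covers Borel state spaces, and
Section~\ref{sec:average} covers average costs.

\section{Model description}\label{sec:model}

The state space $\X$ is countable, except in Sections~\ref{sec:borel}
and~\ref{sec:borel-av}. The action space $\A$ is a Borel subset of a
Polish space, and the actions available at $x$ form a nonempty Borel
set $A(x)\subseteq\A$. Each pair in
$\Gr(A):=\{(x,a):x\in\X,\ a\in A(x)\}$ has a \textit{one-step cost}
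$c(x,a)\in\R$ and \textit{transition rates} $q(y|x,a)\ge0$, $y\in\X$,
all measurable in $a$. For a function $u$ on $\X$, write
\[
  qu(x,a):=\sum_{y\in\X}q(y|x,a)u(y).
\]
The same notation is used for other transition rates. Inequalities and
infima of functions are pointwise.

\subsection{Optimality criterion}

Let $\F$ be the set of \textit{stationary policies}, that is, of maps
$\phi$ with $\phi(x)\in A(x)$ for all $x$. For $\phi\in\F$, put
\[
  c_\phi(x):=c(x,\phi(x)),\qquad Q_\phi u(x):=qu(x,\phi(x)),\qquad
  G_\phi:=\sum_{n=0}^\infty Q_\phi^n .
\]
The hypotheses are taken from \cite{fh}.

\begin{asmpT}
  For some $V:\X\to[1,\infty)$ and finite constants $K\ge1$ and $C$:
  \begin{enumerate}[(i)]
  \item $G_\phi V\le KV$ for all $\phi\in\F$;
  \item $|c(x,a)|\le CV(x)$ on $\Gr(A)$;
  \item $qV(x,\cdot)$ is finite and continuous on $A(x)$ for all $x\in\X$.
  \end{enumerate}
\end{asmpT}

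\begin{infComp}
  For all $x,y\in\X$, the set $A(x)$ is compact, $c(x,\cdot)$ is lower
  semicontinuous, and $q(y|x,\cdot)$ is continuous.
\end{infComp}

\noindent In \cite{fh} the total rate $\sum_yq(y|x,a)$ is also required
to be bounded, and continuous in $a$. We do not use these
requirements.

The \textit{total cost} of $\phi$ is $v^\phi:=G_\phi c_\phi$. As in
\cite{fh}, the \textit{value function} is $v:=\inf_{\phi\in\F}v^\phi$,
and $\phi$ is \textit{total-cost optimal} if $v^\phi=v$. Let $B_V$ be
the space of functions $u:\X\to\R$ for which $u/V$ is bounded. For
$u\in B_V$, define
\[
  T_\phi u:=c_\phi+Q_\phi u,\qquad
  Tu(x):=\inf_{a\in A(x)}\,[c(x,a)+qu(x,a)].
\]

Suppose Assumption~T(i, ii) holds. Each pair $(x,a)$ is used by some
policy, so $qV(x,a)\le KV(x)$. Hence $Q_\phi$, $G_\phi$, $T_\phi$, and
$T$ are monotone maps of $B_V$ into itself. Also $|v^\phi|\le CKV$ for
all $\phi$, so $v\in B_V$. Keeping only the first term of the series
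$G_\phi$ shows that
\begin{equation}\label{eq:first}
  G_\phi f\ge f\qquad\text{whenever } f\ge0 .
\end{equation}

\subsection{Optimality equation}

\begin{lem}\label{lem:identity}
  Suppose Assumption~T(i, ii) holds, and let $\phi\in\F$. Then
  $T_\phi v^\phi=v^\phi$, and
  \begin{equation}\label{eq:identity}
    v^\phi-u=G_\phi(T_\phi u-u),\qquad u\in B_V .
  \end{equation}
\end{lem}
\begin{proof}
  For $u\in B_V$ the function $G_\phi|u|$ is finite, so sums may be
  rearranged, and $Q_\phi G_\phi u=G_\phi Q_\phi u=G_\phi u-u$. Taking
  $u=c_\phi$ gives the first claim. For general $u$, we get
  $G_\phi(c_\phi+Q_\phi u-u)=v^\phi-u$.
\end{proof}

The next proposition is the central step. It needs neither compactness
nor continuity.

\begin{prp}\label{prp:oe}
  Suppose Assumption~T(i, ii) holds. Then $v=Tv$.
\end{prp}
\begin{proof}
  For every $\phi\in\F$ we have
  $Tv\le T_\phi v\le T_\phi v^\phi=v^\phi$. Hence $d:=v-Tv\ge0$. Given
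  $\epsilon>0$, choose $\phi$, state by state, so that
  $T_\phi v\le Tv+\epsilon V$. By \eqref{eq:identity},
  Assumption~T(i), and \eqref{eq:first},
  \[
    0\le v^\phi-v=G_\phi(T_\phi v-v)\le G_\phi(\epsilon V-d)\le\epsilon KV-d .
  \]
  Since $\epsilon$ is arbitrary, $d=0$.
\end{proof}

\begin{cor}\label{cor:mu}
  Suppose Assumption~T(i) holds. Then some function $\mu$ on $\X$ satisfies
  \begin{equation}\label{eq:mu}
    V(x)\le\mu(x)\le KV(x)\quad\text{and}\quad
    \mu(x)\ge V(x)+q\mu(x,a),\qquad (x,a)\in\Gr(A).
  \end{equation}
\end{cor}
\begin{proof}
  The function $\mu:=\sup_{\phi\in\F}G_\phi V$ lies between $V$ and
  $KV$, and $-\mu$ is the value function for the cost $c(x,a)=-V(x)$.
  For this cost, Proposition~\ref{prp:oe} reads
  $\mu(x)=\sup_{a\in A(x)}[V(x)+q\mu(x,a)]$.
\end{proof}

Compactness and continuity serve only to turn infima into minima. The
argument for this is standard; cf.\ \cite[Lemma~11]{fh2}.

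\begin{lem}\label{lem:min}
  Suppose Assumption~T(iii) and the Compactness Conditions hold, and
  let $u\in B_V$. Then $qu(x,\cdot)$ is continuous for every $x$, and
  $T_\phi u=Tu$ for some $\phi\in\F$.
\end{lem}
\begin{proof}
  If $f\ge0$, then $qf(x,\cdot)$ is the supremum of its finite partial
  sums, which are continuous, so it is lower semicontinuous. Choose
  $M$ with $|u|\le MV$. Both functions $\pm qu=q(MV\pm u)-M\,qV$ are
  lower semicontinuous in $a$, so $qu(x,\cdot)$ is continuous. Thus
  $c(x,\cdot)+qu(x,\cdot)$ is lower semicontinuous on the compact set
  $A(x)$, and it has a minimizer $\phi(x)$.
\end{proof}

\section{Undiscounted total costs}

We recall the Hoffman--Veinott (HV) transformation of \cite{fh}, prove
the main theorem, and then extend it to Borel state spaces.

\subsection{HV transformation}\label{sec:hv}

Under Assumption~T, fix any $\mu$ satisfying \eqref{eq:mu} and any
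$\tilde\beta\in[(K-1)/K,1)$. Adjoin to $\X$ an absorbing state
$\tilde x$ with one action and zero cost. For $(x,a)\in\Gr(A)$ and
$y\in\X$, let
\[
  \tilde c(x,a):=\frac{c(x,a)}{\mu(x)},\qquad
  \tilde p(y|x,a):=\frac{q(y|x,a)\mu(y)}{\tilde\beta\mu(x)} .
\]
By \eqref{eq:mu}, $q\mu(x,a)\le\mu(x)-V(x)\le\tilde\beta\mu(x)$. So
$\tilde p(\cdot|x,a)$ gives $\X$ mass at most one, and the remaining
mass is assigned to $\tilde x$. (If $\tilde\beta=0$, then $q\equiv0$,
and we read $0/0$ as $0$.) Let $\tilde v^\phi_{\tilde\beta}$ be the
expected $\tilde\beta$-discounted cost of $\phi\in\F$ in the MDP with
costs $\tilde c$ and transition probabilities $\tilde p$, and let
$\tilde v_{\tilde\beta}:=\inf_{\phi\in\F}\tilde v^\phi_{\tilde\beta}$.
These functions vanish at $\tilde x$.

\subsection{Results}\label{sec:results}

For $x\in\X$, let $A^*(x):=\{a\in A(x): v(x)=c(x,a)+qv(x,a)\}$.

\begin{thm}[{\cite[Theorem~6]{fh}}]\label{thm:main}
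  Under Assumption~T and the Compactness Conditions:
  \begin{enumerate}[(i)]
  \item $v=\mu\tilde v_{\tilde\beta}$ on $\X$, and $v$ is the unique
    solution in $B_V$ of
    \begin{equation}\label{eq:oe}
      u(x)=\min_{a\in A(x)}\,[c(x,a)+qu(x,a)],\qquad x\in\X;
    \end{equation}
  \item some $\phi\in\F$ is total-cost optimal;
  \item the total-cost optimal policies in $\F$ are exactly those with
    $\phi(x)\in A^*(x)$ for all $x$, and
    \begin{equation}\label{eq:sets}
      A^*(x)=\bigl\{a\in A(x):\tilde v_{\tilde\beta}(x)=\tilde c(x,a)
      +\tilde\beta\,\tilde p\tilde v_{\tilde\beta}(x,a)\bigr\},\qquad x\in\X .
    \end{equation}
  \end{enumerate}
\end{thm}
\begin{proof}
  By Lemma~\ref{lem:min}, equation \eqref{eq:oe} for $u\in B_V$ is the
  same as $u=Tu$, and $v$ solves it by Proposition~\ref{prp:oe}. Let
  $u\in B_V$ be any solution. For every $\phi\in\F$ we have
  $T_\phi u\ge u$, so \eqref{eq:identity} and \eqref{eq:first} give
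  \[
    v^\phi-u=G_\phi(T_\phi u-u)\ge T_\phi u-u\ge0 .
  \]
  Thus $v^\phi\ge u$, and $v^\phi=u$ if and only if $T_\phi u=u$. By
  Lemma~\ref{lem:min}, some policy satisfies the last equality.
  Therefore $u=v$, that policy is optimal, and a policy $\phi$ is
  optimal exactly when $T_\phi v=v$, that is, when $\phi(x)\in A^*(x)$
  for all $x$.

  It remains to change variables. Let $D$ denote multiplication by
  $\mu$, and let $\tilde P_\phi$ be the matrix with entries
  $\tilde p(y|x,\phi(x))$, $x,y\in\X$. Then
  $\tilde\beta\tilde P_\phi=D^{-1}Q_\phi D$ and
  $\tilde c_\phi=D^{-1}c_\phi$. No cost is incurred once $\tilde x$ is
  reached, so on $\X$
  \[
    \tilde v^\phi_{\tilde\beta}=\sum_{n=0}^\infty(D^{-1}Q_\phi D)^nD^{-1}c_\phi=D^{-1}v^\phi .
  \]
  Taking infima gives $v=\mu\tilde v_{\tilde\beta}$. Dividing the
  equality that defines $A^*(x)$ by $\mu(x)$ now gives
  \eqref{eq:sets}.
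\end{proof}

\begin{rem}
  Since $v^\phi=\mu\tilde v^\phi_{\tilde\beta}$ for every $\phi$, the
  two MDPs have the same stationary optimal policies. This contains
  \cite[Corollary~7]{fh}. Without compactness or continuity, the proof
  of Proposition~\ref{prp:oe} still yields, for each $\epsilon>0$, a
  stationary policy with $v^\phi\le v+\epsilon KV$.
\end{rem}

\subsection{Extension to uncountable state spaces}\label{sec:borel}

Now let $\X$ be a Borel subset of a Polish space, let $\Gr(A)$ be
Borel, and let $q$ be a finite Borel kernel on $\X$ given $\Gr(A)$.
The functions $c$, $V$, and $\mu$, the policies in $\F$, and the
members of $B_V$ are required to be Borel. Sums over states become
integrals, and $\tilde x$ is an isolated point. With these
conventions, Assumption~T is Assumption~T$'$ of \cite{fh}. The
Compactness Conditions take the following form.

\begin{asmpS}
  For every $x\in\X$ and every Borel set $B\subseteq\X$, the set
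  $A(x)$ is compact, $c(x,\cdot)$ is lower semicontinuous, and
  $q(B|x,\cdot)$ is continuous.
\end{asmpS}

As in \cite{fh}, we use a special case of Brown and
Purves~\cite[Corollary~1]{bp}.

\begin{selthm}
  Let $\Gr(A)$ be Borel with nonempty compact sections $A(x)$, and let
  $f:\Gr(A)\to\R$ be Borel and lower semicontinuous in $a$. Then there
  is a Borel map $\phi$ such that $\phi(x)\in A(x)$ and
  $f(x,\phi(x))=\min_{a\in A(x)}f(x,a)$ for all $x\in\X$.
\end{selthm}

Apart from selection, the only new issue is whether the infimum $v$ is
Borel. We settle it by the usual comparison of $T^n$ with $T_\phi^n$,
as in \cite[proof of Theorem~3.3]{psy}. Identity \eqref{eq:identity}
supplies the lower bound on the iterates, which there comes from an
assumption.

\begin{thm}[{\cite[Theorem~12]{fh}}]\label{thm:borel}
  In the Borel model, Assumptions~S and~T imply that \eqref{eq:mu} has
  a Borel solution $\mu$ and that, for every such $\mu$, statements
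  (i)--(iii) of Theorem~\ref{thm:main} hold.
\end{thm}
\begin{proof}
  The Selection Theorem gives $\F\ne\emptyset$. A Borel policy may be
  altered at one state, so each pair $(x,a)$ is again used by some
  policy. Lemma~\ref{lem:identity} is unchanged. In the proof of
  Lemma~\ref{lem:min}, replace partial sums by integrals of
  nonnegative simple functions below $f$, and take $\phi$ from the
  Selection Theorem. In particular, $Tu=T_\phi u$ belongs to $B_V$
  whenever $u$ does.

  To see that $v$ is Borel, fix $\psi\in\F$ and put $u_n:=T^nv^\psi$.
  Since $u_1\le T_\psi v^\psi=u_0$, these Borel functions decrease.
  Choose $\phi_n$ with $T_{\phi_n}u_n=u_{n+1}$. Then
  \eqref{eq:identity} gives $v^{\phi_n}\le u_n$. Hence, for every
  $\phi\in\F$,
  \[
    v\le u_n\le T_\phi^nu_0=v^\phi+Q_\phi^n(u_0-v^\phi).
  \]
  The last term tends to zero because the series $G_\phi(u_0-v^\phi)$
  converges. As $\phi$ is arbitrary, $v=\lim_nu_n$. So $v$ is Borel,
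  and $|v|\le CKV$ shows that $v\in B_V$.

  The proof of Proposition~\ref{prp:oe} now applies, with $\phi$
  provided by Lemma~\ref{lem:min}. The cost $-V$ also satisfies the
  present hypotheses, so the function $\mu$ in the proof of
  Corollary~\ref{cor:mu} is Borel and satisfies \eqref{eq:mu}. The
  proof of Theorem~\ref{thm:main} applies with kernels in place of
  matrices.
\end{proof}

\section{Average costs per unit time}\label{sec:average}

This section derives the average-cost theorems of \cite{fh} from the
results above. Let $\X$ be countable again, and let $q$ be stochastic,
meaning that $\sum_yq(y|x,a)=1$ on $\Gr(A)$. The \textit{average cost}
of $\phi\in\F$ is
\[
  w^\phi:=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}Q_\phi^nc_\phi ,
\]
and $\phi$ is \textit{average-cost optimal} if $w^\phi\le w^\psi$ for
all $\psi\in\F$. For a state $\ell$, put
$q_\ell(y|x,a):=q(y|x,a)\mathbf 1\{y\ne\ell\}$.

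\begin{asmpHT}
  The cost $c$ is bounded and, for some $\ell\in\X$ and $K^*<\infty$,
  the rates $q_\ell$ satisfy Assumption~T(i) with $V\equiv1$ and
  $K=K^*$.
\end{asmpHT}

\subsection{HV-AG transformation}

The following transformation is the version in \cite{fh} of a
construction of Akian and Gaubert~\cite{ag}. By
Corollary~\ref{cor:mu}, applied to $q_\ell$, there is a function $\mu$
with $1\le\mu\le K^*$ and $\mu(x)\ge1+q_\ell\mu(x,a)$ on $\Gr(A)$. Fix
any such $\mu$ and any $\bar\beta\in[(K^*-1)/K^*,1)$. Define costs and
nonnegative rates on $\X$ by
\[
  \bar c(x,a):=\frac{c(x,a)}{\mu(x)},\qquad
  r(y|x,a):=\frac1{\mu(x)}
  \begin{cases}
    q(y|x,a)\mu(y), & y\ne\ell,\\
    \mu(x)-1-q_\ell\mu(x,a), & y=\ell.
  \end{cases}
\]
Then
\begin{equation}\label{eq:mass}
  \sum_{y\in\X}r(y|x,a)=1-\frac1{\mu(x)}\le\bar\beta .
\end{equation}
The transformed MDP has costs $\bar c$ and transition probabilities
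$\bar p:=r/\bar\beta$ on $\X$, again with $0/0=0$. The remaining mass
goes to a new absorbing state $\bar x$ with zero cost. Let
$\bar v_{\bar\beta}$ be its $\bar\beta$-discounted value function.
This function vanishes at $\bar x$, and on $\X$ it equals the
total-cost value function of the model with costs $\bar c$ and rates
$r$.

\subsection{Results}

For $x\in\X$, put
\[
  w:=\bar v_{\bar\beta}(\ell),\qquad
  h(x):=\mu(x)[\bar v_{\bar\beta}(x)-w],
\]
and let $A^*_{\rm av}(x):=\{a\in A(x):w+h(x)=c(x,a)+qh(x,a)\}$.

\begin{thm}[{\cite[Theorem~16]{fh}}]\label{thm:average}
  Let $q$ be stochastic. Under Assumption~HT and the Compactness
  Conditions:
  \begin{enumerate}[(i)]
  \item $\inf_{\phi\in\F}w^\phi\equiv w$, and
    \[
      w+h(x)=\min_{a\in A(x)}\,[c(x,a)+qh(x,a)],\qquad x\in\X;
    \]
  \item policies $\phi\in\F$ with $\phi(x)\in A^*_{\rm av}(x)$ for all
    $x$ exist, each of them is average-cost optimal, and
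    \[
      A^*_{\rm av}(x)=\bigl\{a\in A(x):\bar v_{\bar\beta}(x)=\bar c(x,a)
      +\bar\beta\,\bar p\bar v_{\bar\beta}(x,a)\bigr\},\qquad x\in\X .
    \]
  \end{enumerate}
\end{thm}
\begin{proof}
  The sum in \eqref{eq:mass} does not depend on $a$ and is at most
  $\bar\beta<1$. Hence the model $(\bar c,r)$ satisfies Assumption~T
  with $V\equiv1$. Lemma~\ref{lem:min}, applied to $q$ with $V\equiv1$
  and $u=\mu\mathbf 1_{\X\setminus\{\ell\}}$, shows that
  $q_\ell\mu(x,\cdot)$ is continuous. So $(\bar c,r)$ also satisfies
  the Compactness Conditions, and Theorem~\ref{thm:main} applies to
  it. In particular, $h$ is bounded.

  On $\X$ we have $\bar v_{\bar\beta}=w+h/\mu$ and $h(\ell)=0$.
  Together with \eqref{eq:mass}, this gives
  $\mu(x)\,r\bar v_{\bar\beta}(x,a)=(\mu(x)-1)w+qh(x,a)$. Since
  $r\bar v_{\bar\beta}=\bar\beta\,\bar p\bar v_{\bar\beta}$,
  \[
    \mu(x)\bigl[\bar c(x,a)+\bar\beta\,\bar p\bar v_{\bar\beta}(x,a)-\bar v_{\bar\beta}(x)\bigr]
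    =c(x,a)+qh(x,a)-w-h(x).
  \]
  By Theorem~\ref{thm:main}, the left-hand side is nonnegative and
  vanishes along some stationary policy. This proves the optimality
  equation, the formula for $A^*_{\rm av}$, and the existence claim.

  Finally, every $\phi\in\F$ satisfies $c_\phi\ge w+h-Q_\phi h$.
  Applying $Q_\phi^n$ and averaging, we obtain
  \[
    \frac1N\sum_{n=0}^{N-1}Q_\phi^nc_\phi\ge w+\frac{h-Q_\phi^Nh}{N},
  \]
  with equality if $\phi(x)\in A^*_{\rm av}(x)$ for all $x$. As $h$ is
  bounded and $q$ is stochastic, the last term tends to zero. Thus
  $w^\phi\ge w$ for all $\phi$, and $w^\phi\equiv w$ for the policies
  in (ii).
\end{proof}

\subsection{Extension to uncountable state spaces}\label{sec:borel-av}

In the setting of Section~\ref{sec:borel}, put
$q_\ell(B|x,a):=q(B\setminus\{\ell\}|x,a)$. Under Assumptions~S
and~HT, this kernel satisfies Assumptions~S and~T with $V\equiv1$, so
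Theorem~\ref{thm:borel} provides a Borel $\mu$. For Borel sets
$B\subseteq\X$, the rates $r$ become
\[
  r(B|x,a):=\frac1{\mu(x)}\left[\int_B\mu(y)\,q_\ell(dy|x,a)
    +\bigl(\mu(x)-1-q_\ell\mu(x,a)\bigr)\mathbf 1_B(\ell)\right].
\]

\begin{thm}[{\cite[Theorem~21]{fh}}]
  In the Borel model with stochastic $q$, Assumptions~S and~HT imply
  statements (i) and (ii) of Theorem~\ref{thm:average}.
\end{thm}
\begin{proof}
  Apply the Borel form of Lemma~\ref{lem:min} to $q$, with $V\equiv1$,
  and to the bounded functions $\mu\mathbf 1_{B\setminus\{\ell\}}$. It
  shows that $r(B|x,\cdot)$ is continuous for every Borel $B$. Hence
  $(\bar c,r)$ satisfies Assumption~S, and it satisfies Assumption~T
  by \eqref{eq:mass}. The proof of Theorem~\ref{thm:average} now
  applies with Theorem~\ref{thm:borel} in place of
  Theorem~\ref{thm:main}.
\end{proof}

\end{document}
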